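\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}

\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Hypothesis}{Hypothesis}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}

\newcommand{\bP}{\mathbf{P}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\tP}{\tilde{\mathbf{P}}}
\newcommand{\tpi}{\tilde{\pi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}

\begin{document}

\title{The Computational Minimax Rate for Lumping a Markov Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lumping compresses a Markov chain by merging states so that the merged process is still Markov. When the transition matrix is known, the coarsest lumping that preserves a given observable can be computed in polynomial time. We determine how much data is needed to lump efficiently from a trajectory. Suppose that a $p$-state chain is lumpable into $r\ge3$ blocks, with arbitrary dynamics inside the blocks, and that $n$ transitions are observed. For fixed $r$, exhaustive search has lumping error $O(\sqrt{p/n})$. We give a polynomial-time estimator with error $O((p/n)^{1/r})$ that needs no spectral, separation or coverage condition. We then prove that this rate is optimal under the randomized Gap Exponential Time Hypothesis, even for algorithms that may use subexponential time and return a small constant multiple of $p$ blocks. Efficient lumping to accuracy $\varepsilon$ therefore takes order $p/\varepsilon^{r}$ transitions, although $O(p/\varepsilon^2)$ carry enough information. For a known chain that is lumpable only up to error $\eta$, the best error attainable in polynomial time has order $\eta^{1/(r-1)}$ unless $\mathrm{P}=\mathrm{NP}$.
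\end{abstract}

\section{Introduction}

A large Markov model is easier to analyze once its states have been merged into a few blocks. The merged process is again Markov if all states of a block enter each block with the same probability. This property, lumpability, places no restriction on which state of the target block is entered. A lumpable chain may therefore have full rank and order $p^2$ free parameters, and one would like to find its blocks without estimating those parameters.

Zhang and Wang \cite{ZW} studied this task as part of their theory of state compression. They write the frequency matrix as $\bF=\bF_1+\bF_2$, where $\bF_1$ has rank $r$ and describes the motion between blocks, and they cluster the leading singular vectors of its empirical version. Their misclassification bound \cite[Theorem 7]{ZW} contains the term
$$\min\{r\|\bF_2\|^2,\|\bF_2\|_F^2\}\big/\sigma_r^2(\bF_1),$$
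which does not decrease with the sample size. As they point out, the method needs the motion between blocks to dominate the spectrum. How well can a general lumpable chain be compressed from data, and how well can this be done in polynomial time?

The partition with one block is always lumpable, so one has to say what the compression must retain. We follow the usual convention of model minimization: a binary observable, such as a reward or the indicator of a target set, is given and must be constant on blocks. With $\bP$ known, the problem is then solved exactly by partition refinement \cite{DHS}. With $\bP$ unknown, exhaustive search over partitions has error $O(\sqrt{rp/n})$. We show that these two facts cannot be combined, and we identify the price. Our results are as follows.

\begin{enumerate}
\item {\it An efficient estimator for every lumpable chain.} A trimmed form of partition refinement returns at most $r$ blocks and has lumping error $O(r^2(p/n)^{1/r})$. Nothing is assumed about $\bF_2$, the separation of the blocks, or the stationary distribution. If states are weighted by their visit frequencies, no mixing is needed either.

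\item {\it A matching computational lower bound.} Under the randomized Gap Exponential Time Hypothesis (Gap-ETH), every algorithm that runs in time $2^{cp/r}$ has worst-case error $\Omega(r^{-1}(p/n)^{1/r})$. This holds for chains that mix in two steps, and even if the algorithm may return $cp/r$ blocks in place of $r$.

\item {\it The approximation threshold for nearly lumpable chains.} If the best partition into $r$ blocks has error $\eta$, our bound acquires the term $O(r^2\eta^{1/(r-1)})$. For fixed $r$, improving on the order $\eta^{1/(r-1)}$ is NP-hard even when $\bP$ is known.
\end{enumerate}

The exponent $1/r$ has a short explanation. To reach accuracy $\varepsilon$, one must separate blocks whose transition laws differ by about $\varepsilon$. States visited fewer than $\varepsilon^{-2}$ times cannot be classified at this resolution, and they can carry mass $p/(n\varepsilon^2)$. Each later split relies on the earlier ones and can multiply the misclassified mass by $1/\varepsilon$. After the $r-2$ splits that lead from two blocks to $r$, this mass is $p/(n\varepsilon^{r-1})$, which is below $\varepsilon$ exactly when $n\ge p/\varepsilon^r$. The lower bound shows that undoing these mistakes amounts to solving a hard constraint satisfaction problem.

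\paragraph{Outline} Section \ref{sec:lit} discusses earlier work. Section \ref{sec:model} defines the lumping error and gives the benchmark without computational limits. Section \ref{sec:upper} presents the estimator and its guarantees, and Section \ref{sec:lower} the lower bounds. All proofs are in the supplement.

\paragraph{Notations} Let $[p]=\{1,\ldots,p\}$. For a stochastic matrix $\bK$ and $B\subseteq[p]$, put $\bK(x,B)=\sum_{y\in B}\bK_{xy}$. For a partition $\Pi$, the block containing $x$ is $\Pi(x)$, and $\bK(x,\Pi)$ is the vector $(\bK(x,B))_{B\in\Pi}$. We write $(t)_+=\max\{t,0\}$ and $\delta_x$ for a point mass. Logarithms are natural, and $C$ is a universal constant whose value may vary.

\section{Related Literature}\label{sec:lit}

Lumpability goes back to Kemeny and Snell \cite{KS}; see also \cite{Buchholz}. In the presence of an observable it is known as probabilistic bisimulation \cite{LS}, and it underlies model minimization in reinforcement learning \cite{GDG}. For known chains, it can be found by partition refinement \cite{DHS} or studied through eigenvectors \cite{ELV,JG}.

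The closest statistical work is \cite{ZW}. Sharper guarantees have since been obtained for block Markov chains \cite{SPY}, for low-rank chains \cite{ZLWZ}, and for low-rank distributions \cite{JO}. These results rely on the whole matrix having low rank, or nearly so, which a lumpable chain need not have.

The closest algorithmic works concern approximate minimization. Dean, Givan and Leach \cite{DGL} introduced refinement with a tolerance. Even-Dar and Mansour \cite{EM} and Kiefer and Tang \cite{KT} proved NP-hardness of finding the smallest approximate quotient and gave polynomial-time procedures. The latter paper is motivated by chains learned from samples. Our estimator belongs to this family. Its specific features are the growing trimming levels and the choice of a lightly occupied cut, which let it tolerate states whose rows are estimated arbitrarily badly. We know of no earlier rate for efficient lumping of general chains, nor of a lower bound on the sample size that it requires.

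Two ideas in the lower bound have precedents. The growth of errors along a chain of implications is familiar from almost satisfiable Horn formulas \cite{Zwick,GZ}. Placing the solution of a hard problem in a weak statistical signal, so that more data make the problem easy, goes back to \cite{DGR,Servedio}. Gaps between statistical and computational rates were derived from worst-case assumptions for other problems in \cite{ZWJ,BKST}. Here the task is to realize these ideas inside an exactly lumpable chain, with no loss in the exponent and with almost no restriction on the number of output blocks.

\section{Lumpability, Observables, and the Lumping Error}\label{sec:model}

Let $X_0,\ldots,X_n$ be a Markov chain on $[p]$ with transition matrix $\bP$ and an arbitrary initial state. Let $N_x$ be the number of times $t<n$ with $X_t=x$. Put $\tpi_x=N_x/n$ and $N_{\min}=\min_xN_x$. The empirical transition matrix is $\tP$, with uniform rows where $N_x=0$. For an ergodic chain, $\pi$ is the stationary distribution and $\tau_\ast$ is the first time at which the total variation distance to $\pi$ is at most $1/4$ from every start.

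A nonconstant observable $f:[p]\to\{0,1\}$ is part of the input. A partition is \emph{admissible} if $f$ is constant on each of its blocks. We assume $r\ge3$ throughout.

\begin{Definition}[Lumping Error]
For a stochastic matrix $\bK$, a probability vector $\mu$ and a partition $\Pi$, let
$$\Delta(\bK,\mu,\Pi)=\min_{\bQ}\sum_{x}\mu_x\big\|\bK(x,\Pi)-\bQ_{\Pi(x)}\big\|_1,$$
where $\bQ$ ranges over the stochastic matrices on the blocks and $\bQ_B$ is the row of block $B$. Let $\eta_r(\bK,\mu)$ be the minimum of $\Delta(\bK,\mu,\Pi)$ over admissible partitions with at most $r$ blocks.
\end{Definition}

If $\mu$ has full support, the error is zero exactly when $\bK$ is lumpable with respect to $\Pi$. In general it controls how far the compressed process is from a Markov chain.

\begin{Proposition}[Meaning of the Error]\label{pr:meaning}
Let $X_0\sim\pi$. There is a Markov chain on the blocks of $\Pi$ whose path of $k$ steps is, for every $k$, within total variation distance $k\Delta(\bP,\pi,\Pi)/2$ of $(\Pi(X_0),\ldots,\Pi(X_k))$.
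\end{Proposition}

Without computational limits, the square-root rate follows from a union bound.

\begin{Proposition}[Exhaustive Search]\label{pr:search}
Let $\Pi$ attain $\eta_r(\tP,\tpi)$. For every $u>0$, with probability at least $1-e^{-u}$,
$$\Delta(\bP,\tpi,\Pi)\le\eta_r(\bP,\tpi)+3\sqrt{(2rp+u)/n}.$$
\end{Proposition}

\section{Efficient Lumping of General Markov Chains}\label{sec:upper}

\subsection{A Trimmed Refinement Method}

Exact refinement splits a block whenever two of its states have different probabilities of entering some block. Applied to $\tP$, it would split on sampling noise. We split only when the range of these probabilities stays large after the extreme states are trimmed, and we cut where little mass lies. The amount trimmed grows from round to round, in step with the errors of earlier rounds.

\begin{algorithm}[H]\caption{Trimmed Partition Refinement}\label{alg}
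\textbf{Input:} a stochastic matrix $\bK$, a probability vector $\mu$, $f$, $r$, and a scale $\theta\in(0,1]$.

Let $\Pi$ consist of the two level sets of $f$. For $j=2,\ldots,r-1$, put $b=(\theta/3)^{r-j}$ and do the following.
\begin{enumerate}
\item For all blocks $B,B'\in\Pi$ with $\mu(B)>4b$, let $w(x)=\bK(x,B')$ and
$$q_-=\min\{t:\mu\{x\in B:w(x)\le t\}>2b\},\qquad q_+=\max\{t:\mu\{x\in B:w(x)\ge t\}>2b\}.$$
\item If $q_+-q_-\le10r\theta$ for every such pair, stop. Otherwise choose a pair for which this fails.
\item Among $t=q_-+4k\theta$, $k=0,\ldots,2r$, choose one that minimizes $\mu\{x\in B:t<w(x)\le t+4\theta\}$. Replace $B$ by $\{x\in B:w(x)\le t\}$ and $\{x\in B:w(x)>t\}$.
\end{enumerate}
\textbf{Output:} $\Pi$.
\end{algorithm}

Write $\Pi_\theta$ for the output on $(\tP,\tpi)$. Our estimator $\hat\Pi$ is the partition with the smallest value of $\Delta(\tP,\tpi,\Pi_\theta)$ among all powers of two $\theta\in[1/n,1]$. Each of these values is a linear program, so the running time is polynomial in $n$, $p$ and $r$. The estimator is admissible and has at most $r$ blocks.

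\subsection{Upper Bound on the Lumping Error}

\begin{Theorem}[Upper Bound]\label{th:upper}
Let $\bP$ be any transition matrix and let $u>0$.
\begin{enumerate}
\item[(a)] With probability at least $1-e^{-u}$,
$$\Delta(\bP,\tpi,\hat\Pi)\le300r^2\left\{\Big(\frac{p+u}{n}\Big)^{1/r}+\eta_r(\bP,\tpi)^{1/(r-1)}\right\}.$$
\item[(b)] Suppose that the chain is ergodic, and that $\eta_r(\bP,\pi)=0$ or $X_0\sim\pi$. Then
$$\E\,\Delta(\bP,\pi,\hat\Pi)\le Cr^2\left\{\Big(\frac pn\Big)^{1/r}+\eta_r(\bP,\pi)^{1/(r-1)}\right\}+\sqrt{\frac{8\tau_\ast p}{n}}.$$
\item[(c)] If $\bP$ is lumpable with respect to an admissible partition with at most $r$ blocks, then with probability at least $1-2e^{-u}$,
$$\Delta(\bP,\tpi,\hat\Pi)\le Cr^2\sqrt{\frac{r+\log(pn)+u}{N_{\min}}}.$$
\end{enumerate}
\end{Theorem}

The proof has two parts. Lemma \ref{lm:refine} shows deterministically that every split separates true blocks and multiplies the accumulated error by at most $3/\theta$. Lemma \ref{lm:noise} shows that the sampling noise in excess of $\theta$ has total weight $O(rp/(n\theta))$. It is important to count only this excess. Treating all of the noise as misspecification would give the exponent $1/(2r-2)$.

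\begin{Remark}[One feature is enough]
Suppose that $\bP$ is lumpable into $r$ blocks, and that $f$ agrees with a nonconstant block-wise constant function outside a set $E$. Moving the states of $E$ to blocks with the matching value gives $\eta_r(\bP,\pi)\le4\pi(E)$, by \eqref{eq:perturb} below. Thus one approximately correct two-way split is enough to start the method.
\end{Remark}

\subsection{Recovery of the Lumpable Partition}

The blocks themselves can be identified if no coarser partition is nearly lumpable.

\begin{Theorem}[Misclassification Rate]\label{th:recover}
Let $\bP$ be lumpable with respect to an admissible partition $\Omega$ with $r$ blocks. Fix $\gamma\in(0,2]$ and let $\theta=\gamma/(25r^2)$. Let $\mathcal S$ be the event that $\Delta(\bP,\tpi,\Pi)\ge\gamma$ for every admissible $\Pi$ strictly coarser than $\Omega$.
\begin{enumerate}
\item[(a)] Let $n\ge(300r^2/\gamma)^rp$. Outside an event of probability $e^{-p}$, $\mathcal S$ implies that $\Pi_\theta$ has $r$ blocks and that, for a suitable matching of blocks, the misclassified states have $\tpi$-mass at most $(150r^2/\gamma)^{r-1}p/n$.
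\item[(b)] Let $u>0$. Outside an event of probability $e^{-u}$, $\mathcal S$ and $N_{\min}\ge2(r+\log p+u)/\theta^2$ imply $\Pi_\theta=\Omega$.
\end{enumerate}
\end{Theorem}

If $\bP$ is ergodic and $\Omega$ is its coarsest admissible lumpable partition, then $\bbP(\mathcal S)\to1$ for some $\gamma>0$. Given the observable, recovery is therefore consistent however large $\bF_2$ is.

\section{Computational Lower Bounds for Lumping}\label{sec:lower}

\subsection{Lower Bound for Lumping from a Trajectory}

We use the randomized form of a standard worst-case assumption \cite{Dinur,MR}.

\begin{Hypothesis}[Gap-ETH]\label{hyp}
There are $\alpha,\beta\in(0,1)$ such that no randomized algorithm with running time $O(2^{\alpha m})$ distinguishes, with probability at least $2/3$, satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment violates at least $\beta m$ clauses.
\end{Hypothesis}

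For $\kappa\in[0,1/8]$, consider the class
$$\mathcal L_{p,r,\kappa}=\Big\{(\bP,f):\ \bP\text{ is ergodic},\ \ \eta_r(\bP,\pi)=0,\ \ \tau_\ast\le2,\ \ \min_{x,y}\bP_{xy}\ge\kappa/p\Big\}.$$
The main case is $\kappa=0$, where the second term of the minimum in \eqref{eq:lower} is absent.

\begin{Theorem}[Computational Lower Bound]\label{th:lower}
Assume Hypothesis \ref{hyp}. There is $c=c(\alpha,\beta)>0$ with the following property. Fix $r\ge3$ and a randomized algorithm. Say that a run succeeds if it takes at most $2^{cp/r}$ steps and returns an admissible partition $\Pi$ with at most $cp/r$ blocks and
\begin{equation}\label{eq:lower}
\Delta(\bP,\pi,\Pi)\le\frac cr\min\left\{\Big(\frac pn\Big)^{1/r},\ \frac1r\sqrt{\frac{p}{\kappa n}}\right\}.
\end{equation}
Then for infinitely many $p$, for all $n\in[p,2^{cp/r}]$ and all $\kappa\in[0,1/8]$, there are $(\bP,f)\in\mathcal L_{p,r,\kappa}$ and an initial state for which the algorithm succeeds with probability less than $1/2$.
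\end{Theorem}

The hard chains encode a satisfiable formula. A satisfying assignment affects the transition matrix only slightly, and only in rarely visited rows. A cascade of $r-2$ layers makes the blocks of these rare states determine the blocks of much more frequent ones. Any accurate lumping then reveals an almost satisfying assignment. An expanding group action prevents the algorithm from avoiding this by adding blocks.

Together, Theorems \ref{th:upper}(b) and \ref{th:lower} show that for fixed $r$ the minimax rate of polynomial-time estimators over $\mathcal L_{p,r,0}$ is $(p/n)^{1/r}$, with no logarithmic gap. As $r$ grows, the two bounds stay within a factor $O(r^3)$. The sample size for accuracy $\varepsilon$ thus lies between $p(c/(r\varepsilon))^r$ and $p(Cr^2/\varepsilon)^r$, whereas exhaustive search needs only $O(rp/\varepsilon^2)$.

\begin{Remark}[Dependence on rare states]
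For $\kappa>0$, each $N_x$ dominates a binomial variable with parameters $n-1$ and $\kappa/p$. Hence $N_{\min}\ge\kappa n/(4p)$ with high probability once $\kappa n\ge Cp\log p$. For fixed $r$, Theorem \ref{th:upper}(c) then matches the second term of \eqref{eq:lower} up to a factor $\sqrt{\log n}$. Unbalanced visit frequencies do not affect Proposition \ref{pr:search}, but they govern what efficient methods can achieve.
\end{Remark}

\subsection{Lower Bound for Nearly Lumpable Chains}

The second term of Theorem \ref{th:upper}(a) also has the right order. Here the PCP theorem \cite{ALMSS} takes the place of Hypothesis \ref{hyp}.

\begin{Theorem}[Approximation Threshold]\label{th:approx}
Fix $r\ge3$, and let the ergodic matrix $\bP$ and the observable $f$ be given.
\begin{enumerate}
\item[(a)] Given a rational $\eta>0$ with $\eta_r(\bP,\pi)\le\eta$, one can find in polynomial time an admissible partition with at most $r$ blocks and $\Delta(\bP,\pi,\Pi)\le144r^2\eta^{1/(r-1)}$.
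\item[(b)] There is a universal $c>0$ such that, for every power of two $g\le1/4$, it is NP-hard to distinguish the case $\eta_r(\bP,\pi)\le2g^{r-1}$ from the case in which $\Delta(\bP,\pi,\Pi)>cg/r$ for every admissible $\Pi$ with at most $cp/r$ blocks.
\end{enumerate}
\end{Theorem}

\section{Summary}

Given an observable to preserve, every lumpable chain can be compressed from data in polynomial time, whatever happens inside its blocks. For a fixed number $r$ of blocks, the best efficient rate is $(p/n)^{1/r}$ under Gap-ETH. The upper bounds are unconditional. Several points remain open: the exact polynomial dependence on $r$, the logarithmic factor when $\kappa>0$, and the rate for reversible chains. Our hard instances use a one-way flow through the cascade, so reversibility may allow a better exponent.

\newpage\appendix
\begin{center}{\Large Supplement to ``The Computational Minimax Rate\\[2mm] for Lumping a Markov Chain''}\end{center}

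Sections \ref{app:A}--\ref{app:C} prove the results in the order stated. They use Lemmas \ref{lm:noise}--\ref{lm:rigid}, which are proved in Section \ref{app:D}. For $\theta>0$ define the excess noise
$$W_\theta=\max_{\Pi}\sum_x\tpi_x\big(\|\tP(x,\Pi)-\bP(x,\Pi)\|_1-\theta\big)_+,$$
where the maximum is over all partitions with at most $r$ blocks. It is nonincreasing in $\theta$, and every such partition satisfies
\begin{equation}\label{eq:transfer}
\big|\Delta(\tP,\tpi,\Pi)-\Delta(\bP,\tpi,\Pi)\big|\le\theta+W_\theta .
\end{equation}
Suppose next that two partitions, with blocks indexed by the same set, assign the same index to every state outside $E$. Using the same $\bQ$ for both gives
\begin{equation}\label{eq:perturb}
\big|\Delta(\bK,\mu,\Pi)-\Delta(\bK,\mu,\Pi')\big|\le2\mu(E)+2\sum_x\mu_x\bK(x,E).
\end{equation}
Finally, counting visits along the trajectory shows that
\begin{equation}\label{eq:flow}
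\sum_x\tpi_x\tP(x,E)\le\tpi(E)+1/n\qquad\text{for all }E\subseteq[p].
\end{equation}

\section{Proofs for Results of Section \ref{sec:model}}\label{app:A}

\subsection{Proof of Proposition \ref{pr:meaning}}

Let $\bQ$ attain the minimum, and start a $\bQ$-chain at $\Pi(X_0)$. As long as it agrees with $\Pi(X_t)$, couple its next state maximally with $\Pi(X_{t+1})$ given $X_t$. The probability that the first disagreement occurs at time $t+1$ is at most $\frac12\E\|\bP(X_t,\Pi)-\bQ_{\Pi(X_t)}\|_1=\frac12\Delta(\bP,\pi,\Pi)$. Sum over $t<k$. \quad$\square$

\subsection{Proof of Proposition \ref{pr:search}}

Take $\theta=\sqrt{(2rp+u)/n}$ in Lemma \ref{lm:noise}(a). With probability at least $1-e^{-u}$, the right side of \eqref{eq:transfer} is at most $3\theta/2$. Apply \eqref{eq:transfer} to $\Pi$ and to a partition attaining $\eta_r(\bP,\tpi)$. \quad$\square$

\section{Proofs for Results of Section \ref{sec:upper}}\label{app:B}

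\subsection{Proof of Theorem \ref{th:upper}}

(a) Put $\eta=\eta_r(\bP,\tpi)$ and $\theta_0=6((p+u)/n)^{1/r}$. Let $\theta$ be the smallest power of two that is at least $\max\{\theta_0,3\eta^{1/(r-1)}\}$. It suffices to bound the error by $25r^2\theta$. Since the error never exceeds $2$, we may assume $\theta\le1$. Then $\theta$ is one of the scales tried by the estimator.

By Lemma \ref{lm:noise}(a), with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:theta0}
\frac1n+W_{\theta_0}\le\frac{2r(p+u)}{n\theta_0}=\frac{2r\theta_0^{r-1}}{6^r}\le\frac{\theta_0}{2}\Big(\frac{\theta_0}3\Big)^{r-2}.
\end{equation}
The choice of $\theta$ also gives $\eta\le\frac\theta2(\theta/3)^{r-2}$. If $(\Omega,\bQ)$ attains $\eta$, then
$$\frac1n+\sum_x\tpi_x\big(\|\tP(x,\Omega)-\bQ_{\Omega(x)}\|_1-\theta\big)_+\le\frac1n+W_{\theta_0}+\eta\le\theta\Big(\frac\theta3\Big)^{r-2}.$$
By \eqref{eq:flow}, Lemma \ref{lm:refine}(i) applies with $\omega=1/n$. Hence $\Delta(\tP,\tpi,\hat\Pi)\le\Delta(\tP,\tpi,\Pi_\theta)\le24r^2\theta$. By \eqref{eq:transfer} at scale $\theta_0$ and \eqref{eq:theta0}, $\Delta(\bP,\tpi,\hat\Pi)\le24r^2\theta+2\theta_0\le25r^2\theta$.

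(b) Under either assumption, $\E\,\eta_r(\bP,\tpi)\le\eta_r(\bP,\pi)$. Indeed, in the first case both sides vanish. In the second, $\eta_r(\bP,\cdot)$ is a minimum of linear functions and $\E\tpi=\pi$. Integrating (a) over $u$ and using Jensen's inequality bounds $\E\Delta(\bP,\tpi,\hat\Pi)$ by the first term in (b).

The error of each row lies in $[0,2]$, so $\Delta(\bP,\pi,\hat\Pi)\le\Delta(\bP,\tpi,\hat\Pi)+\|\tpi-\pi\|_1$. Let $d(k)$ be the worst-case total variation distance to $\pi$ after $k$ steps. It satisfies $d(k)\le2^{-\lfloor k/\tau_\ast\rfloor}$ \cite[Section 4.5]{LP}. For $s\le t$, conditioning on $X_s$ gives $\E\langle\delta_{X_s}-\pi,\delta_{X_t}-\pi\rangle\le2d(t-s)$. Therefore
$$\E\|\tpi-\pi\|_2^2\le\frac4n\sum_{k\ge0}d(k)\le\frac{8\tau_\ast}n ,$$
and the Cauchy--Schwarz inequality finishes the proof.

(c) Assume $N_{\min}>0$, let $\Omega$ be the lumpable partition, and put $L=r+\log(pn)+u$. Apply Lemma \ref{lm:noise}(b) to all $p$ states and to the at most $n$ scales of the estimator. With probability at least $1-e^{-u}$, every scale $\theta$ with $\theta^2\ge2L/N_{\min}$ satisfies $\|\tP(x,\Omega)-\bP(x,\Omega)\|_1\le\theta$ for all $x$. If there is no such scale, the claim is trivial. Otherwise the smallest one is at most $2\sqrt{2L/N_{\min}}$, and Lemma \ref{lm:refine}(ii) gives $\Delta(\tP,\tpi,\hat\Pi)\le24r^2\theta$ for it.

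As in the proof of Proposition \ref{pr:search}, replacing $\tP$ by $\bP$ costs at most $\frac32\sqrt{(2rp+u)/n}$, outside a further event of probability $e^{-u}$. This is $O(\sqrt{L/N_{\min}})$ because $N_{\min}\le n/p$. \quad$\square$

\subsection{Proof of Theorem \ref{th:recover}}

(a) Lemma \ref{lm:noise}(a) with $u=p$ gives, outside an event of probability $e^{-p}$,
$$\frac1n+W_\theta\le a:=\frac{4rp}{n\theta}.$$
Since $4r\,3^{r-2}\le6^{r-1}$ for $r\ge3$ and $n\ge(12/\theta)^rp$,
$$a(3/\theta)^{r-2}\le(6/\theta)^{r-1}p/n\le\theta .$$
Lemma \ref{lm:refine}(i) therefore applies with the lumped matrix as $\bQ$. Let $\phi$ and $E$ be as in that lemma. Merge the blocks of $\Omega$ that have the same image under $\phi$, and call the resulting admissible partition $\Pi^\ast$. By \eqref{eq:transfer}--\eqref{eq:flow},
$$\Delta(\bP,\tpi,\Pi^\ast)\le24r^2\theta+4\tpi(E)+2/n+\theta+W_\theta\le24r^2\theta+6\theta<\gamma .$$
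On $\mathcal S$ this forces $\Pi^\ast=\Omega$. Thus $\phi$ is a bijection, and the misclassified mass is $\tpi(E)\le(6/\theta)^{r-1}p/n$.

(b) Use Lemma \ref{lm:noise}(b) with $L=r+\log p+u$ and a union bound over states. The condition on $N_{\min}$ then gives $\|\tP(x,\Omega)-\bP(x,\Omega)\|_1\le\theta$ for all $x$. By Lemma \ref{lm:refine}(ii), every block of $\Pi_\theta$ is a union of blocks of $\Omega$. Consequently $\Delta(\bP,\tpi,\Pi_\theta)\le24r^2\theta+\theta<\gamma$, and $\Pi_\theta=\Omega$ on $\mathcal S$. \quad$\square$

\section{Proofs for Results of Section \ref{sec:lower}}\label{app:C}

\subsection{Construction of the Hard Chains}

\paragraph{Equations.} Take a 3-CNF formula with $m$ clauses. We use the standard reduction to one-in-three satisfiability (cf.\ \cite{Schaefer}). Introduce a $0/1$ unknown for each variable and another for its negation. For each clause $y_1\vee y_2\vee y_3$, introduce four new unknowns $s_1,\ldots,s_4$ and the six equations
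$$y_k+\bar y_k+0=1\ \ (k=1,2,3),\qquad\bar y_1+s_1+s_2=1,\qquad y_2+s_2+s_3=1,\qquad\bar y_3+s_3+s_4=1.$$
Given the first three, the last three are solvable exactly when the clause holds. A satisfiable formula thus yields a solvable system. Conversely, a $0/1$ vector violates at least as many equations as its truth assignment violates clauses. There are $v\le10m$ unknowns.

Choose a prime $\ell\in[12m,24m]$. Let $T$ be the projective line over $\mathbb F_\ell$, with $M=\ell+1\le25m$ points. Attach the $6m$ equations to distinct points of $T$, and attach the \emph{trivial} equation $1+0+0=1$ to all other points. At least $M/2$ points are trivial. Let $\sigma_1,\ldots,\sigma_4$ be the permutations of $T$ given by
$$\begin{pmatrix}1&\pm1\\0&1\end{pmatrix},\qquad\begin{pmatrix}1&0\\\pm1&1\end{pmatrix}.$$

\paragraph{States.} There are $p=15rm$ states: hubs $h_0,\ldots,h_{r-1}$, layers $V_j=\{x_{j,i}:i\in[v]\}$ for $j=2,\ldots,r-1$, the points of $T$, and enough idle states to reach $p$. This is possible because $r+10(r-2)m+25m\le15rm$. The observable $f$ equals $1$ on $\{h_1\}\cup T$ and $0$ elsewhere.

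Represent unknown number $i$ by the state $x_{r-1,i}$, the constant $0$ by $h_0$, and the constant $1$ by $h_{r-1}$. Let $e_1(t),e_2(t),e_3(t)$ be the states that represent the three terms of the equation at $t\in T$.

\paragraph{Transitions.} Fix $g\in(0,1/4]$, $\rho\in[g^{r-2},1/4]$ and $z\in\{0,1\}^v$. Put
$$\nu=(1-g-\rho)\,{\rm Unif}\{h_0,\ldots,h_{r-1}\}+g\,{\rm Unif}(T)+\rho\,{\rm Unif}([p]).$$
The row of $\bP^z$ at $x$ is $\frac12\nu+\frac12\bS_x$, where
$$\bS_x=\begin{cases}
\delta_{h_0},&x=h_0\text{ or $x$ idle},\\
(1-g)\delta_{h_0}+g\,\delta_{h_{j-1}},&x=h_j,\ j\ge2,\\
(1-g)\delta_{h_0}+g\,\delta_{x_{j-1,i}},&x=x_{j,i},\ j\ge3,\\
(1-g)\delta_{h_0}+g\,\delta_{h_{z_i}},&x=x_{2,i},\\
\frac12\delta_{h_1}+\frac13\delta_{h_0}+\frac16\delta_{h_{r-1}},&x=h_1,\\[1mm]
\frac1{30}\sum_{k=1}^42^{k-1}\delta_{\sigma_kt}+\frac16\sum_{k=1}^3\delta_{e_k(t)},&x=t\in T.
\end{cases}$$
Only the rows in $V_2$ depend on $z$. Write $\bP^0$ for the chain with $z=0$, which can be built without solving the formula.

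Every row dominates $\nu/2$. Hence $\tau_\ast\le2$, all entries are at least $\rho/(2p)$, and
\begin{equation}\label{eq:pilow}
\pi(h_j)\ge\frac1{4r},\qquad\pi(t)\ge\frac g{2M}\quad(t\in T).
\end{equation}
We establish three further properties.

\paragraph{Property 1: solutions give lumpable chains.} Suppose that $z$ solves the system. Define $\Omega^z$ by
$$\Omega_1=\{h_1\}\cup T,\qquad\Omega_j=\{h_j\}\cup\{x_{j,i}:z_i=1\}\quad(2\le j\le r-1),$$
with all remaining states in $\Omega_0$. This is an admissible partition with $r$ blocks. For $x\in\Omega_0$, the law $\bS_x$ is supported in $\Omega_0$. For $x\in\Omega_j$ with $j\ge2$, it gives mass $1-g$ to $\Omega_0$ and $g$ to $\Omega_{j-1}$. For $x\in\Omega_1$, it gives masses $\frac12,\frac13,\frac16$ to $\Omega_1,\Omega_0,\Omega_{r-1}$, because exactly one term of each equation equals $1$. Thus $\bP^z$ is lumpable with respect to $\Omega^z$.

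\paragraph{Property 2: the trajectory says little about $z$.} Start at $X_0=h_0$, and let $\lambda_k$ be the law of $X_k$. For every $z$,
\begin{align*}
\lambda_{k+1}(T)&\le\tfrac12(g+\rho)+\tfrac14\lambda_k(T),\\
\lambda_{k+1}(V_{r-1})&\le\tfrac12\rho+\tfrac14\lambda_k(T),\\
\lambda_{k+1}(V_{j-1})&\le\tfrac12\rho+\tfrac12g\lambda_k(V_j)\qquad(j\ge3).
\end{align*}
Induction gives $\lambda_k(T)\le g+\rho$ and $\lambda_k(V_j)\le g^{r-j}+\rho$. In particular $\lambda_k(V_2)\le2\rho$ for all $k$, and so $\pi(V_2)\le2\rho$.

The rows of $\bP^z$ and $\bP^0$ in $V_2$ differ only at $h_0$ and $h_1$, by at most $g/2$, and these entries are at least $1/(4r)$. The $\chi^2$ divergence between such rows is therefore at most $2rg^2$. By the chain rule, the laws $\bbP^z$ and $\bbP^0$ of $(X_0,\ldots,X_n)$ satisfy
\begin{equation}\label{eq:kl}
D_{KL}(\bbP^z\|\bbP^0)\le4rng^2\rho .
\end{equation}

\paragraph{Property 3: accurate lumpings solve the formula.} {\it For every $\beta>0$ there is $c_0=c_0(\beta)>0$ such that the following holds for all $z$. Let $\Pi$ be admissible, with $R\le c_0m$ blocks and $\Delta:=\Delta(\bP^z,\pi,\Pi)\le c_0g/r$. Put $\hat z_i=1$ if $x_{r-1,i}\in\Pi(h_{r-1})$, and $\hat z_i=0$ otherwise. Then $\hat z$ violates fewer than $\beta m$ equations.}

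\medskip
\emph{Step 1: $h_0$ and $h_{r-1}$ lie in different blocks.} The observable separates $h_1$ from $h_0$. Suppose that $h_{j-1}\notin\Pi(h_0)$ but $h_j\in\Pi(h_0)$ for some $j\ge2$. Then $\|\bP^z(h_j,\Pi)-\bP^z(h_0,\Pi)\|_1=g$, and \eqref{eq:pilow} gives $\Delta\ge g/(4r)$. This is impossible if $c_0<1/4$. Induction on $j$ proves the claim.

\emph{Step 2: one block contains almost all of $T$.} Let $B$ range over the nonempty intersections of $T$ with blocks of $\Pi$, and put
$$D=\frac1M\sum_B\frac1{|B|}\sum_{t,t'\in B}\|\bP^z(t,\Pi)-\bP^z(t',\Pi)\|_1 .$$
The triangle inequality and \eqref{eq:pilow} give $D\le4\Delta/g\le2c_0$.

Suppose that $\sigma_kt$ and $\sigma_kt'$ lie in different blocks for some $k$. The block $\Pi(\sigma_kt)$ has $f=1$, so it contains no state representing a term. The probabilities of entering this block from $t$ and from $t'$ then differ by $1/60$ times the difference between the sums of two distinct subsets of $\{1,2,4,8\}$. Hence they differ by at least $1/60$. In the notation of Lemma \ref{lm:rigid}, this shows $\varepsilon(\sigma_k)\le60D$ for every $k$. By that lemma, the largest intersection $B_\ast$ satisfies
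$$M-|B_\ast|\le R+CDM\le Cc_0m .$$
For small $c_0$, this gives $|B_\ast|\ge3M/4$. Thus $B_\ast$ contains at least $M/4$ trivial points.

\emph{Step 3: most equations in $B_\ast$ hold.} By Step 1, the value of a term under $\hat z$ is $1$ exactly when its state lies in $H=\Pi(h_{r-1})$. This includes the two constants. Since $H\cap T=\emptyset$,
$$\bP^z(t,H)=\tfrac12\nu(H)+\tfrac1{12}\,(\text{left side of the equation at $t$, evaluated at }\hat z).$$
A violated point and a trivial point therefore differ by at least $1/12$ in this coordinate. If $B_\ast$ contains $J$ violated points, then $D\ge M^{-2}\cdot J\cdot(M/4)/12$, that is, $J\le48DM$. The total number of violated equations is at most $M-|B_\ast|+J\le Cc_0m$. This is less than $\beta m$ for small $c_0$. \quad$\square$

\subsection{Proof of Theorem \ref{th:lower}}

Let $p=15rm$. Given $n\in[p,2^{cp/r}]$ and $\kappa\in[0,1/8]$, let $g$ be the largest power of two with
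$$g\le c_1\min\left\{\Big(\frac pn\Big)^{1/r},\frac1r\sqrt{\frac p{\kappa n}}\right\},$$
where $c_1\le1/4$ is fixed below. Let $\rho$ be the smallest power of two that is at least $\max\{2\kappa,g^{r-2}\}$. Then $\rho\le1/4$, and $g,\rho\ge2^{-p}$ for large $p$. By \eqref{eq:kl},
$$D_{KL}(\bbP^z\|\bbP^0)\le\max\{16rn\kappa g^2,\ 8rng^r\}\le\max\{240c_1^2,\ 120r^2c_1^r\}\,m .$$
Since $r^2c_1^r\le9c_1^3$, we can choose $c_1=c_1(\alpha)$ so that the divergence is at most $\alpha m/10$. Put $c=\min\{c_0c_1/2,\ c_0/15,\ \alpha/100\}$.

Suppose that the conclusion fails for some algorithm. Then for every large $p$ there is a pair $(n,\kappa)$ at which the algorithm succeeds with probability at least $1/2$, on all of $\mathcal L_{p,r,\kappa}$ and from every initial state. Consider a satisfiable formula, a solution $z$ of its system, and the corresponding $g$ and $\rho$. By Property 1, $(\bP^z,f)\in\mathcal L_{p,r,\kappa}$.

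Let $\mathcal A$ be the event that the algorithm halts within $2^{cp/r}$ steps and that the vector $\hat z$ read from its output violates fewer than $\beta m$ equations. Property 3 and the choice of $c$ give $\bbP^z(\mathcal A)\ge1/2$. By the data processing inequality,
$$D_{KL}(\bbP^z\|\bbP^0)\ge\bbP^z(\mathcal A)\log\frac1{\bbP^0(\mathcal A)}-\log2 .$$
It follows that $\bbP^0(\mathcal A)\ge\frac14e^{-\alpha m/5}$.

This gives a test for formulas. For every $n\le2^{15cm}$ and all powers of two $g,\rho\in[2^{-p},1/4]$ with $\rho\ge g^{r-2}$, repeat the following $\lceil2^{\alpha m/2}\rceil$ times. Simulate $n$ steps of $\bP^0$ from $h_0$, run the algorithm for at most $2^{15cm}$ steps, and compute $\hat z$. Accept if some $\hat z$ violates fewer than $\beta m$ equations. The entries of $\bP^0$ are rationals of polynomial bit length, so each trajectory can be simulated to total variation error $2^{-m}$ in time $n\,{\rm poly}(m)$.

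If every assignment violates at least $\beta m$ clauses, the test never accepts. If the formula is satisfiable, it accepts with probability tending to one, because $2^{1/2}>e^{1/5}$. Its running time is $2^{(30c+\alpha/2)m}{\rm poly}(m)=O(2^{\alpha m})$. This contradicts Hypothesis \ref{hyp}. \quad$\square$

\subsection{Proof of Theorem \ref{th:approx}}

(a) Choose a power of two $\theta\in[3\eta^{1/(r-1)},6\eta^{1/(r-1)}]$. If $\theta>1$, the level sets of $f$ suffice. Otherwise run Algorithm \ref{alg} on $(\bP,\pi)$. By stationarity, Lemma \ref{lm:refine}(i) applies with $\omega=0$ and $a=\eta$.

(b) By the PCP theorem \cite{ALMSS}, there is $\beta>0$ for which it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least $\beta m$ clauses. Map a formula to $\bP^0$ with $\rho=g^{r-2}$.

If $z$ solves the system, then $\bP^0$ differs from the lumpable matrix $\bP^z$ only in the rows of $V_2$, and by at most $g$ in $\ell_1$ norm. By Property 2, $\Delta(\bP^0,\pi,\Omega^z)\le g\,\pi(V_2)\le2g^{r-1}$, where $\pi$ is stationary for $\bP^0$. In the other case, Property 3 excludes every admissible partition with at most $c_0p/(15r)$ blocks and error at most $c_0g/r$. \quad$\square$

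\section{Technical Lemmas}\label{app:D}

The first lemma controls the sampling noise without any mixing assumption.

\begin{Lemma}[Excess Noise]\label{lm:noise}
Let $\theta,u,L>0$.
\begin{enumerate}
\item[(a)] With probability at least $1-e^{-u}$, $W_\theta\le(2rp+u)/(2n\theta)$.
\item[(b)] Fix a state $x$ and a partition $\Omega$ with at most $r$ blocks. The probability that both $N_x\ge2L/\theta^2$ and $\|\tP(x,\Omega)-\bP(x,\Omega)\|_1>\theta$ hold is at most $2^re^{-L}$.
\end{enumerate}
\end{Lemma}

\noindent{\bf Proof of Lemma \ref{lm:noise}.} Fix a partition $\Pi$, a set $S\subseteq[p]$, and for each $x\in S$ a $\pm1$-valued function $s_x$ on the blocks. Let
$$Y=\sum_{x\in S}N_x\big\langle s_x,\tP(x,\Pi)-\bP(x,\Pi)\big\rangle,\qquad N_S=\sum_{x\in S}N_x .$$
Then $Y$ is a sum, over the times $t<n$ with $X_t\in S$, of the conditionally centered signs $s_{X_t}(\Pi(X_{t+1}))$. Applying Hoeffding's lemma one step at a time gives
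$$\E\exp(\lambda Y-\lambda^2N_S/2)\le1\qquad\text{for every }\lambda>0.$$

For (a), note that $nW_\theta$ is the maximum of $Y-\theta N_S$ over at most $r^p(2^r+1)^p\le e^{2rp}$ choices of $(\Pi,S,s)$. Taking $\lambda=2\theta$ gives $\E e^{2\theta nW_\theta}\le e^{2rp}$, and Markov's inequality applies.

For (b), take $\Pi=\Omega$, $S=\{x\}$ and $\lambda=\theta$. On the stated event, one of the at most $2^r$ sign choices has $\theta Y-\theta^2N_x/2\ge L$. \quad$\square$

\medskip
The next lemma is the deterministic analysis of Algorithm \ref{alg}.

\begin{Lemma}[Stability of Trimmed Refinement]\label{lm:refine}
Let $\Omega$ be admissible with at most $r$ blocks, let $\bQ$ be a stochastic matrix on its blocks, and put $\xi_x=\|\bK(x,\Omega)-\bQ_{\Omega(x)}\|_1$. Assume one of the following.
\begin{enumerate}
\item[(i)] There are $\omega,a\ge0$ such that $\sum_x\mu_x\bK(x,S)\le\mu(S)+\omega$ for all $S\subseteq[p]$, and
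$$\omega+\sum_x\mu_x(\xi_x-\theta)_+\le a\le\theta(\theta/3)^{r-2}.$$
\item[(ii)] For all $x$, $\mu_x>0$ and $\xi_x\le\theta$.
\end{enumerate}
Then the output $\Pi$ of Algorithm \ref{alg} satisfies $\Delta(\bK,\mu,\Pi)\le24r^2\theta$. Moreover, there is a surjection $\phi:\Omega\to\Pi$ that preserves the value of $f$ and for which $E=\{x:\Pi(x)\ne\phi(\Omega(x))\}$ is small: $a+\mu(E)\le a(3/\theta)^{r-2}$ in case (i), and $E=\emptyset$ in case (ii).
\end{Lemma}

\noindent{\bf Proof of Lemma \ref{lm:refine}.} Assume (i) first, and put $a_j=a(3/\theta)^{j-2}$. We show by induction that, when the current partition has $j$ blocks, there is such a surjection with
\begin{equation}\label{eq:invariant}
a+\mu(E)\le a_j .
\end{equation}
For $j=2$ this holds with $E=\emptyset$, since $\Omega$ is admissible. In round $j$, the trimming level satisfies $a_j\le\theta b$.

\emph{Few states have a large error.} Suppose that round $j$ selects the pair $(B,B')$. Let $\bar w(x)$ be the mass that $\bQ_{\Omega(x)}$ gives to the blocks in $\phi^{-1}(B')$. This function is constant on blocks of $\Omega$, and $|w(x)-\bar w(x)|\le\xi_x+\bK(x,E)$. Hence
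$$\sum_x\mu_x\big(|w(x)-\bar w(x)|-\theta\big)_+\le(a-\omega)+(\mu(E)+\omega)\le a_j .$$
The set $G=\{x:|w(x)-\bar w(x)|>2\theta\}$ therefore has $\mu(G)\le a_j/\theta\le b$.

\emph{The chosen window is light.} Outside $G$, the values of $w$ lie in at most $r$ closed intervals of length $4\theta$. Each of these meets at most two of the $2r+1$ windows $(t,t+4\theta]$ in Step 3. Some window thus contains only values of states in $G$. For the chosen $t$, the set $I=\{x\in B:t<w(x)\le t+4\theta\}$ consequently satisfies $\mu(I)\le\mu(G)$. Also $q_-\le t$ and $t+4\theta<q_+$, because $8r+4<10r$.

\emph{The cut separates true blocks.} Call $x\in B$ good if $x\notin E\cup G$. Two good states in the same block of $\Omega$ have values of $w$ within $4\theta$ of each other. So no block of $\Omega$ contains both a good state with $w\le t$ and a good state with $w>t+4\theta$.

Update $\phi$ on $\phi^{-1}(B)$ as follows. Send a block to the lower part of $B$ if it contains a good state with $w\le t$, and to the upper part otherwise. Each of $\{x\in B:w(x)\le q_-\}$ and $\{x\in B:w(x)\ge q_+\}$ has mass greater than $2b\ge\mu(E\cup G)$, and so contains a good state. The new $\phi$ is therefore surjective. All good states outside $I$ are assigned consistently with it, so the new exceptional set lies in $E\cup G\cup I$. This proves \eqref{eq:invariant} for $j+1$, since $a_j+2a_j/\theta\le a_{j+1}$.

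\emph{The error if all rounds split.} In this case $\phi$ is a bijection and $a+\mu(E)\le a_r\le\theta$. By \eqref{eq:perturb},
$$\Delta(\bK,\mu,\Pi)\le(\theta+a-\omega)+4\mu(E)+2\omega\le5\theta .$$

\emph{The error if the algorithm stops earlier.} In the stopping round, $b\le\theta/3$. For a block $B$ with $\mu(B)>4b$, let $c_B$ be the vector of the values $q_-$, indexed by $B'$. In each coordinate, $\bK(x,\Pi)$ is within $10r\theta$ of $c_B$ for all $x\in B$ outside a set of mass at most $4b$. Thus
$$\sum_{x\in B}\mu_x\|\bK(x,\Pi)-c_B\|_1\le r\big(10r\theta\mu(B)+4b\big).$$
If $\mu(B)\le4b$, the same bound holds with any probability vector as $c_B$. The sum over blocks is at most $12r^2\theta$. Replacing each $c_B$ by the nearest vector $\bK(x,\Pi)$ with $x\in B$ gives a stochastic matrix and at most doubles this sum.

Under (ii), the same induction keeps $E$ empty. Indeed, $E=\emptyset$ gives $G=\emptyset$, hence $\mu(I)=0$, and hence $I=\emptyset$. If all rounds split, then $\Pi=\Omega$ and the error is at most $\theta$. The bound for an earlier stop used neither assumption. \quad$\square$

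\medskip
The last lemma says that a partition of the projective line that is nearly preserved by $\sigma_1,\ldots,\sigma_4$ has either very many blocks or one very large block.

\begin{Lemma}[Rigidity]\label{lm:rigid}
Let $T$, $M$ and $\sigma_1,\ldots,\sigma_4$ be as in Section \ref{app:C}. For a partition of $T$ into $R$ blocks $B$ and a permutation $\sigma$, put
$$\varepsilon(\sigma)=\frac1M\sum_B\frac1{|B|}\#\{(t,t')\in B^2:\sigma t\text{ and }\sigma t'\text{ lie in different blocks}\}.$$
Then $M-\max_B|B|\le R+CM\sum_{k=1}^4\varepsilon(\sigma_k)$.
\end{Lemma}

\noindent{\bf Proof of Lemma \ref{lm:rigid}.} By Selberg's theorem, the Cayley graphs of ${\rm SL}_2(\mathbb F_\ell)$ with our four generators have a spectral gap that is uniform over primes $\ell$ \cite[Section 4.4]{Lubotzky}. Every irreducible representation occurs in the regular representation. Hence every vector $\bA$ in a finite-dimensional orthogonal representation of this group satisfies
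\begin{equation}\label{eq:selberg}
\|\bA-\bar\bA\|^2\le C\sum_{k=1}^4\|\bA-\sigma_k\bA\|^2,
\end{equation}
where $\bar\bA$ is the projection of $\bA$ onto the invariant vectors.

We apply this to $T\times T$ matrices, with the Frobenius norm and the simultaneous action on rows and columns. Put $\bA_{tt'}=|B|^{-1/2}$ if $t$ and $t'$ lie in the same block $B$, and $\bA_{tt'}=0$ otherwise. Then $\|\bA\|^2=M$. The action on $T$ is doubly transitive, so $\bar\bA$ is obtained by averaging the diagonal and the off-diagonal entries separately. By the Cauchy--Schwarz inequality and $\sum_B(|B|-1)\le M-1$,
$$\|\bar\bA\|^2=\frac{\big(\sum_B\sqrt{|B|}\big)^2}{M}+\frac{\big(\sum_B\sqrt{|B|}\,(|B|-1)\big)^2}{M(M-1)}\le R+\max_B|B| .$$
The left side of \eqref{eq:selberg} is therefore at least $M-R-\max_B|B|$.

For the right side, fix a generator $\sigma$. Write $B(t)$ for the block of $t$, and let $k_t=\#\{t'\in B(t):\sigma t'\in B(\sigma t)\}$. The ratios $u_t=k_t/|B(t)|$ and $v_t=k_t/|B(\sigma t)|$ lie in $[0,1]$ and satisfy
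$$\sum_t(1-u_t)=M\varepsilon(\sigma),\qquad\sum_t(1-v_t)=M\varepsilon(\sigma^{-1}).$$
Since $\sqrt{uv}\ge uv\ge u+v-1$ on $[0,1]^2$,
$$\langle\bA,\sigma\bA\rangle=\sum_t\sqrt{u_tv_t}\ge M\big(1-\varepsilon(\sigma)-\varepsilon(\sigma^{-1})\big).$$
Thus $\|\bA-\sigma\bA\|^2\le2M(\varepsilon(\sigma)+\varepsilon(\sigma^{-1}))$. The generators are closed under inversion, so \eqref{eq:selberg} gives the claim. \quad$\square$

\end{document}
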